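# Critical Exponents for $\ell_p$-Recovery of a Subspace when None Is Most Significant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of uniform distributions on the unit spheres of $K$ linear $d$-subspaces of $\mathbb R^D$, together with any fraction of uniform outliers. Lerman and Zhang proved that $\ell_p$ minimization with $p\le1$ recovers a subspace that outweighs all the others combined. We make no assumption on the weights or positions, and ask for which $p$ the minimizer must still be *one of* the underlying subspaces. We show that the critical exponent is at least $\log_2\frac K{K-1}$, and that in high dimension and codimension it is less than $\log_2\frac{K-1}{K-2}$. For lines and hyperplanes with $D\ge K$ we find it exactly. In fixed dimension it equals $1$ if $D=2$, is asymptotic to $8\log K/K$ if $D=3$, and has order $1/K$ if $D\ge4$. Below our thresholds, repeated fitting of a single subspace recovers all $K$ subspaces with overwhelming probability, from a sample whose size does not depend on their separation.

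## 1. Introduction

A standard robust alternative to principal component analysis fits a $d$-dimensional linear subspace $L$ to a data set $\mathcal X\subset\mathbb R^D$ by minimizing
$$e_{\ell_p}(\mathcal X,L)=\sum_{x\in\mathcal X}\operatorname{dist}(x,L)^p .\tag{1}$$
If the data come from several subspaces, the minimizer may select one of them, or it may be a compromise that belongs to no component. We study how small $p$ must be to exclude the second outcome.

### 1.1. Phantom Subspaces and their Difference from Less Significant Subspaces

Lerman and Zhang [11] call a subspace most significant if its weight exceeds the total weight of the other subspaces. They motivate this with weights $40\%$, $30\%$ and $30\%$: if the two lighter subspaces nearly coincide, each has lower energy than the heaviest.

Returning a lighter subspace is a mild failure, because one can delete its points and fit again. Returning a subspace absent from the model is more serious. We call a subspace a *phantom* if its expected energy is lower than that of every underlying subspace. As $p\to0$, (1) tends to the number of points off $L$, which suggests that phantoms disappear. However, this limit is not uniform in the subspaces, so it is not clear that one positive $p$ works for all arrangements.

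### 1.2. Background and Related Work

The theory of [11] gives recovery of the most significant subspace for every $0<p\le1$ and any fraction of spherical outliers, and generic failure for $p>1$. Repeated fitting of a single subspace was suggested in [9]. Simultaneous fitting of $K$ subspaces is analyzed in [10]. That work allows general outliers, but bounds their fraction in terms of the separation of the subspaces. Later guarantees and algorithms for a single subspace include [12, 14].

The closest work is by Tsakiris and Vidal [13], who consider hyperplanes with $p=1$. They show that the minimizer of the expected energy is an underlying hyperplane when there are two hyperplanes, when the normals are orthogonal, and under dominance and separation conditions. They also find a phantom for three equally weighted equiangular hyperplanes at angles below $60^\circ$. Ding et al. [5] treat outliers under a geometric dominance condition. These works fix $p$ and restrict the arrangement. We know of no earlier guarantee for (1) that covers all arrangements and weights, even for $K=3$.

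Our problem is related to the Weber location problem with power costs [3, 4], for which the results of §2 also appear to be new. For general $d$ we use a recent theorem of Kovalev [7], whose $2\times2$ case is due to Kovalev and Yang [8]. For $D=3$ we use the classical length–area method [1].

### 1.3. Basic Conventions and Notation

Throughout, $1\le d\le D-1$, and $\mathrm G(D,d)$ is the set of $d$-subspaces of $\mathbb R^D$. We write $P_L$ for the orthogonal projector onto $L$, and $Q_L=I-P_L$. A minimizer of (1) is a *global $\ell_p$ subspace*. The letter $C$ denotes absolute constants, and
$$q_K=\log_2\frac K{K-1}\qquad(K\ge2).$$

### 1.4. Setting of This Paper

Let $L_1^*,\dots,L_K^*\in\mathrm G(D,d)$ be distinct. Let $\mu_i$ be uniform on $L_i^*\cap\mathbb S^{D-1}$ and $\mu_0$ uniform on $\mathbb S^{D-1}$. A *spherically uniform mixture* is a probability measure
$$\mu=\alpha_0\mu_0+\sum_{i=1}^K\alpha_i\mu_i,\qquad\alpha_0\ge0,\quad\alpha_1,\dots,\alpha_K>0 .$$
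Let $\rho_p(L,L')$ be the mean of $\operatorname{dist}(x,L')^p$ over the unit sphere of $L$. By rotation invariance of $\mu_0$,
$$\mathcal E_p(L):=\mathbb E_\mu\operatorname{dist}(x,L)^p=\text{const}+\sum_{j=1}^K\alpha_j\rho_p(L_j^*,L).\tag{2}$$
An *$\ell_p$ phantom* of $\mu$ is a subspace $L$ with $\mathcal E_p(L)<\min_i\mathcal E_p(L_i^*)$.

### 1.5. Mathematical Problems of This Paper

The first problem is to find, for $K\ge2$, the critical exponent
$$p_K(D,d)=\inf\{p>0:\text{some mixture of at most $K$ subspaces has an $\ell_p$ phantom}\}.$$
The second is to pass from the absence of phantoms to exact recovery from a finite sample, uniformly over all arrangements.

### 1.6. Main Theorems

We begin with a bound that is independent of the dimensions.

**Theorem 1.1.** *If $0<p\le q_K$, then no spherically uniform mixture of at most $K$ subspaces has an $\ell_p$ phantom. If $K\ge3$ and $\min(d,D-d)\ge K$, then some mixture of $K$ subspaces has an $\ell_p$ phantom for every $p\ge q_{K-1}$, and*
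$$q_K\le p_K(D,d)<q_{K-1}.$$

Thus, for a given $p\le1$ and unrestricted dimensions, the existence of phantoms is decided for all but at most one value of $K$. For lines and hyperplanes there is no gap.

**Theorem 1.2.** *If $d\in\{1,D-1\}$, then*
$$p_K(D,d)\ge\frac{2q_K}{1+q_K},$$
*with equality when $D\ge K$.*

For $K=2,3,4,5$ this bound is approximately $1$, $0.738$, $0.587$, $0.487$. In particular, $\ell_{1/2}$ minimization has no phantom for any four hyperplanes, but can have one for five.

Next we fix the ambient dimension. The case $D=3$ differs from all others.

**Theorem 1.3.**

(a) *$p_K(2,1)=1$ for all $K\ge2$.*

(b) *$p_K(3,1)=p_K(3,2)=(8+o(1))\dfrac{\log K}K$ as $K\to\infty$.*

(c) *If $D\ge4$, then $\dfrac1{K\log2}\le p_K(D,d)\le\dfrac6{K-1}$ for all $d$ and all $K\ge2$.*

Finally, we turn to samples.

**Theorem 1.4.** *Let $\mathcal X$ consist of $N$ independent samples from a spherically uniform mixture $\mu$ of $K\ge2$ subspaces. Put $q=p_K(D,d)$ if $d\in\{1,D-1\}$, and $q=q_K$ otherwise. For $0<p<q$ let*
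$$\tau=\tfrac1{10}(1-p/q)\,d^{-p/2}\min_{i\ge1}\alpha_i .$$
*The following hold with probability at least $1-K2^K(C/\tau)^{CdD/p}e^{-N\tau^2/C}$.*

(a) *Every global $\ell_p$ subspace is an underlying subspace. Repeatedly taking a global $\ell_p$ subspace and deleting its points returns all of $L_1^*,\dots,L_K^*$ in $K$ steps.*

(b) *If each $x\in\mathcal X$ is moved to a point $\tilde x$ and $\frac1N\sum\|\tilde x-x\|^p\le\epsilon^p$, then every global $\ell_p$ subspace $L$ of the moved data satisfies $\min_i\|P_L-P_{L_i^*}\|_F\le(2/\tau)^{1/p}\epsilon$.*

*Conversely, suppose that $\mu$ has an $\ell_p$ phantom for some $p>0$. Then there is $\kappa_0>0$ such that, except with probability exponentially small in $N$, every global $\ell_p$ subspace is at distance at least $\kappa_0$ from every $L_i^*$.*

### 1.7. Relevance of Theory

The main theorems of [11] treat all $p\le1$ alike. Ours identify a global benefit of decreasing $p$, and measure it by the number of subspaces that can be tolerated. For fixed $p$, $K$ and weights, Theorem 1.4 needs $O(d^{1+p}D\log(2d))$ points, however close the subspaces are. We do not claim that this sample size is optimal.

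### 1.8. Additional Results and Structure of the Paper

In §2 we state the corresponding results for weighted points in metric and Euclidean spaces. The proofs are in §3, with auxiliary lemmata verified in the appendix. Limitations and open problems are discussed in §4.

## 2. Additional Theory

### 2.1. Phantoms in Metric Spaces

Given distinct points $a_j$ of a metric space $(M,\delta)$ and weights $\alpha_j>0$, put
$$f_p(x)=\sum_j\alpha_j\delta(x,a_j)^p.$$
Call $x$ a *$p$-phantom* if $f_p(x)<\min_if_p(a_i)$, and define $p_K(M)$ as in §1.5.

**Proposition 2.1.** *In any metric space, a set of at most $K$ weighted points has no $q_K$-phantom.*

**Proposition 2.2.** *Suppose that no set of at most $K$ weighted points of $M$ has a $q$-phantom, and let $0<p\le q$. Then for every such set and every $x\in M$ there is an index $i$ with*
$$f_p(x)-f_p(a_i)\ge(1-p/q)\,\alpha_i\,\delta(x,a_i)^p .$$

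Being a phantom is an open condition in $p$. By Proposition 2.2, phantoms of at most $K$ points therefore exist in $M$ exactly when $p>p_K(M)$.

### 2.2. Phantoms in Euclidean Spaces

**Theorem 2.1.** *For every $n$, $p_K(\mathbb R^n)\ge2q_K/(1+q_K)$, with equality when $n\ge K-1$.*

**Theorem 2.2.** *As $p\to0$, the least number of weighted points in $\mathbb R^2$ that have a $p$-phantom is*
$$(8+o(1))\,\frac1p\log\frac1p .$$

The bound of Theorem 2.1 is attained by a regular simplex. The planar construction instead spreads points over many scales, on circles whose weights grow like the fourth power of the radius.

## 3. Verification of Theory

We prove the results of §2 first and then deduce those of §1.

### 3.1. Preliminaries

Let $y$ be uniform on $\mathbb S^{d-1}$. For $A\in\mathbb R^{(D-d)\times d}$ put $\nu_p(A)=\mathbb E\|Ay\|^p$. The singular value decomposition and the concavity of $t^{p/2}$ give an inequality that also appears in the appendix of [11]:
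$$\nu_p(A)\ge\|A\|_F^p\,\mathbb E|y_1|^p\qquad(0<p\le2).\tag{3}$$
If $A$ has rank one, then equality holds for every $p>0$.

The following lemmata are proved in the appendix.

**Lemma 3.1.** *For every $p>0$, $\rho_p^{1/p}$ is a metric on $\mathrm G(D,d)$. If $p\le1$, then $\rho_p(L,L')\ge\frac15d^{-p/2}\|P_L-P_{L'}\|_F^p$.*

The proofs in [11] use the weaker triangle inequality for $\rho_p$ itself. That would not suffice here, since a metric can have a $1$-phantom of three points.

**Lemma 3.2.** *Suppose that distinct matrices $A_1,\dots,A_K$ and positive weights satisfy*
$$\sum_j\alpha_j\nu_p(A_j)<\min_i\sum_j\alpha_j\nu_p(A_i-A_j).$$
*Then some mixture of $K$ subspaces has an $\ell_p$ phantom.*

**Lemma 3.3.** *If $d\in\{1,D-1\}$, then $\rho_p^{1/p}$ is a constant multiple of a metric independent of $p$, and $p_K(D,d)=p_K(\mathbb R^{D-1})$.*

**Lemma 3.4.**

(i) *For $0<q\le1$ there is $s$ such that $(1+t)^q-1\le(2^q-1)t^s$ for all $t>0$.*

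(ii) *For $1\le\beta\le2$ and $u>0$, $(u+u^{-1})^\beta\le u^\beta+u^{-\beta}+2^\beta-2$.*

(iii) *The mean $m_p$ of $|\cos\theta|^p$ over $[0,2\pi]$ satisfies $m_p<1/(2-2^{-p})$ for $0<p\le1$.*

(iv) *For $0<p\le1$ and vectors $a,b$, the function $R\mapsto\|Ra+b\|^p-\|Ra\|^p$ has total variation at most $6\|b\|^p$ on $[0,\infty)$.*

### 3.2. Proofs for the Theory of §2.1: A Selection Rule

We may assume that $r_j=\delta(x,a_j)>0$ for all $j$.

For Proposition 2.1, let $q=q_K$, so that $2^q-1=1/(K-1)$. Put $w_j=\alpha_jr_j^q$, take $s$ from Lemma 3.4(i), and choose $i$ to maximize $w_ir_i^{-s}$. By the triangle inequality,
$$f_q(a_i)-f_q(x)\le-w_i+\sum_{j\ne i}w_j\big((1+r_i/r_j)^q-1\big)\le-w_i+\frac{r_i^s}{K-1}\sum_{j\ne i}w_jr_j^{-s}\le0 .$$

For Proposition 2.2, put $w_j=\alpha_jr_j^p$ and apply the hypothesis to the weights $w_jr_j^{-q}$. This gives an index $i$ with $\sum_{j\ne i}w_j(t_j^q-1)\le w_i$, where $t_j=\delta(a_i,a_j)/r_j$. Since $t^p-1\le\frac pq(t^q-1)$,
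$$f_p(a_i)-f_p(x)=-w_i+\sum_{j\ne i}w_j(t_j^p-1)\le-(1-p/q)w_i .\qquad\square$$

### 3.3. Proof of Theorem 2.1: Averaging over the Data Points

Let $q=2q_K/(1+q_K)$, $\kappa=q/2$ and $\beta=1/(1-\kappa)=1+q_K$. Then $2^\beta-2=2/(K-1)$. Place a candidate phantom at the origin, and write $a_j=r_ju_j$ with $r_j>0$ and $\|u_j\|=1$. With $z_j=\alpha_jr_j^{q-1}$,
$$\sum_i\frac{z_i}{r_i}\big(f_q(a_i)-f_q(0)\big)=\sum_{i,j}z_iz_j\frac{r_j}{r_i}\Big(\frac{\|a_i-a_j\|^q}{r_j^q}-1\Big)=\sum_{i,j}z_iz_jM_{ij},\tag{4}$$
where $M$ is obtained by symmetrizing in $i$ and $j$. Thus $M_{ii}=-1$. For $i\ne j$, put $t=r_i/r_j$ and $X=t+t^{-1}-2\langle u_i,u_j\rangle$. Then
$$2M_{ij}=YX^\kappa-t-t^{-1},\qquad Y=t^{1/\beta}+t^{-1/\beta}.$$
Young's inequality gives $YX^\kappa\le\kappa X+(1-\kappa)Y^\beta$, and Lemma 3.4(ii) gives $Y^\beta\le t+t^{-1}+2/(K-1)$. The terms in $t$ cancel, leaving
$$M_{ij}\le-\kappa\langle u_i,u_j\rangle+\frac{1-\kappa}{K-1}.$$
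Since there are at most $K$ points, (4) is at most
$$-\kappa\Big\|\sum_iz_iu_i\Big\|^2+(1-\kappa)\Big(\frac1{K-1}\sum_{i\ne j}z_iz_j-\sum_iz_i^2\Big)\le0 .$$
Hence $f_q(a_i)\le f_q(0)$ for some $i$. Proposition 2.2 now gives $p_K(\mathbb R^n)\ge q$.

For equality, take the $K$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{K-1}$, with unit weights. Its center is a phantom when $(K-1)\big(\frac{2K}{K-1}\big)^{p/2}>K$, that is, when $p>q$. $\square$

### 3.4. Proof of Theorem 2.2: Potential Theory in the Plane

Identify $\mathbb R^2$ with $\mathbb C$, let $p$ be sufficiently small, and put $T=\log(1/p)$. If no $a_j$ is zero and $w_j=\alpha_j|a_j|^p$, then
$$F(z):=f_p(z)-f_p(0)=\sum_jw_j\big(|1-z/a_j|^p-1\big).$$
The origin is a phantom exactly when $F(a_i)>0$ for all $i$.

#### 3.4.1. Construction of a Phantom

Fix $b>1$ and $\gamma>0$, and let
$$m=\left\lceil\frac{(1+2\gamma)(b^2-b^{-2})^2}{p\log b}\right\rceil .$$
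Take the points $b^k\omega$, where $\omega^m=1$ and $0\le k\le J$, and give $b^k\omega$ the coefficient $w=b^{4k}$. We choose $J$ below. With $S(t)=\sum_\omega(|1-t\omega|^p-1)$,
$$b^{-4k}F(b^k\omega)=\sum_{i=k-J}^kb^{-4i}S(b^i).$$

We bound $S$ using $e^x-1\ge x+\frac12\max(x,0)^2$ and the identities $\prod_\omega|1-t\omega|=|1-t^m|$ and $\prod_{\omega\ne1}|1-\omega|=m$. For $0<t<1$ they give
$$S(1)\ge-1,\qquad S(1/t)\ge p\log(1-t^m)+pm\log\frac1t,\qquad S(t)\ge p\log(1-t^m)+\frac{mp^2t^2}{72}.$$
The last bound uses the fact that at least $m/4$ roots have $\operatorname{Re}\omega\le-\frac12$, and hence $\log|1-t\omega|\ge t/3$.

The terms $p\log(1-t^m)$ contribute at least $2p\sum_{i\ge1}b^{4i}\log(1-b^{-mi})=-o(1)$, uniformly in $k$ and $J$. Therefore
$$b^{-4k}F(b^k\omega)\ge-1-o(1)+pm\log b\sum_{i=1}^kib^{-4i}+\mathbf 1_{k<J}\,\frac{mp^2}{72}\,b^{2(J-k)}.\tag{5}$$
Since $\sum_{i\ge1}ib^{-4i}=(b^2-b^{-2})^{-2}$, there is $k_0=k_0(b,\gamma)$ such that the term containing the sum is at least $1+\gamma$ for $k\ge k_0$.

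Let $J$ be the least integer with $mp^2b^{2(J-k_0)}\ge144$. Then $J=T/(2\log b)+O(1)$, and the last term of (5) is at least $2$ for $k<k_0$. So (5) is positive for every $k$, and the origin is a phantom. The number of points is
$$m(J+1)=(1+2\gamma+o(1))\,\frac{(b^2-b^{-2})^2}{2\log^2b}\cdot\frac Tp .$$
The constant tends to $8$ as $b\downarrow1$ and $\gamma\downarrow0$.

#### 3.4.2. The Matching Lower Bound

Suppose that $K$ points have a $p$-phantom. We show that $pK\ge8T-C\sqrt T$, and may assume $pK\le8T$. Put
$$\xi=T^{-1/2},\qquad\eta=pT^4 .$$

**Step 1: Normalization.** The minimum of $f_p$ is attained away from the $a_j$. Move a minimizer to the origin, so that $F\ge0$. The function $F$ is smooth near its zero at the origin and grows like $|z|^p$, so $0<\sup F(z)/|z|^2<\infty$. After rotating, dilating and scaling the weights, we may assume that
$$0\le F(z)\le|z|^2,\qquad F(1)\ge\tfrac12 .$$

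The function $F-w_j|1-z/a_j|^p$ is subharmonic and is nonnegative at $a_j$. By the maximum principle,
$$\max_{|z-a_j|=r}F\ge w_j(r/|a_j|)^p\qquad(r>0).\tag{6}$$
Taking $r=|a_j|$ gives
$$w_j\le4|a_j|^2.\tag{7}$$
Hence $\Delta F(0)=p^2\sum_jw_j|a_j|^{-2}\le32pT$. The Hessian at the origin is positive semidefinite, so $F(z)\le\eta|z|^2$ near the origin.

Let $U=F+\eta|z|^2$. For $t>0$ let $\Omega_t$ be the component of $\{U<t\}$ that contains the origin, and define
$$v(t)=\frac{\operatorname{area}(\Omega_t)}{\pi t},\qquad\lambda(t)=\frac1{2\pi t}\int_{\Omega_t}\Delta U .$$
The set $\Omega_t$ lies in the disc $|z|<\sqrt{t/\eta}$. Thus $v(t)\le1/\eta$ for all $t$, while $v(t)\ge1/(2\eta)$ for small $t$.

**Step 2: Two length–area inequalities.** By Sard's theorem, almost every $t$ is a regular value of $U$ different from all $U(a_j)$. For such $t$ the boundary of $\Omega_t$ is smooth, and
$$\int_{\partial\Omega_t}|\nabla U|=2\pi t\lambda(t),\qquad\int_{\partial\Omega_t}|\nabla U|^{-1}=\frac d{dt}\operatorname{area}(\Omega_t).$$
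The first identity is the divergence theorem, which applies because the flux through a circle of radius $r$ about $a_j$ is $O(r^p)$.

By Cauchy–Schwarz and the isoperimetric inequality, the product of these integrals is at least $4\pi\operatorname{area}(\Omega_t)$. Since the area is nondecreasing, we may integrate and obtain
$$\log\frac{v(t_1)}{v(t_0)}\ge\int_{t_0}^{t_1}\Big(\frac2{\lambda(t)}-1\Big)\frac{dt}t\qquad(t_0<t_1).\tag{8}$$

Next let $s_0<s_1$. Suppose that every circle $|z-a|=r$ with $r_0<r<e^\Lambda r_0$ meets both $\Omega_{s_0}$ and $\{U\ge s_1\}$. We claim that
$$\Lambda\int_{s_0}^{s_1}\frac{dt}{t\lambda(t)}\le4\pi^2.\tag{9}$$
Let $g=|z-a|^{-1}$ on this annulus and $g=0$ elsewhere. For $s_0<t<s_1$, each of the circles meets $\partial\Omega_t$. So for almost every such $t$,
$$\Lambda^2\le\Big(\int_{\partial\Omega_t}g\Big)^2\le2\pi t\lambda(t)\int_{\partial\Omega_t}\frac{g^2}{|\nabla U|}.$$
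Divide by $t\lambda(t)$ and integrate. The coarea formula and $\int_{\mathbb C}g^2=2\pi\Lambda$ give (9).

**Step 3: An upper bound on $\lambda$.** We show that there is a function $V\ge0$ such that
$$\lambda\le2\eta v+V+\xi,\qquad\int_0^\infty V(t)\frac{dt}t\le(1+3\xi)pK.\tag{10}$$
Write $R=\sqrt{t/\eta}$ and $\lambda=2\eta v+\sum_j\lambda_j$, where
$$t\lambda_j(t)=\frac{p^2w_j}{2\pi|a_j|^p}\int_{\Omega_t}|z-a_j|^{p-2}.$$
Call $j$ *light* at level $t$ if $w_j\le e^{2\xi}t$, and *heavy* otherwise.

The last integral is at most the integral over the disc of radius $R$ centered at $a_j$. By (7),
$$\lambda_j(t)\le\frac{pw_j}t\Big(\frac R{|a_j|}\Big)^p\le p\Big(\frac4\eta\Big)^{p/2}\Big(\frac{w_j}t\Big)^{1-p/2}.$$
Let $V(t)$ be the sum of the right-hand side over the light indices. Both $\sup V$ and $\int V\,dt/t$ are at most
$$pK\,\frac{(4/\eta)^{p/2}e^{2\xi}}{1-p/2}\le(1+3\xi)pK\le9T .$$

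For the heavy indices we need a second estimate, valid for every $j$. Define $\Lambda_j\in(0,\infty]$ by $\operatorname{dist}(a_j,\Omega_t)=|a_j|e^{-\Lambda_j}$. If $|a_j|\ge2R$, then $|z-a_j|\ge|a_j|/2$ on $\Omega_t$, and (7) gives $t\lambda_j\le8p^2R^2$. If $|a_j|<2R$, then $\Omega_t$ lies in the annulus $|a_j|e^{-\Lambda_j}\le|z-a_j|\le3R$, so
$$t\lambda_j\le pw_j\big((3R/|a_j|)^p-1\big)+pw_j\big(1-e^{-p\Lambda_j}\big)\le24p^2R^2+16pR^2\min(1,p\Lambda_j).$$
Here we used (7) and $x^p-1\le px$. In both cases
$$\lambda_j(t)\le\frac{24p}\eta\big(p+\min(1,p\Lambda_j)\big).\tag{11}$$
In particular, $\lambda^*=\sup_t\lambda(t)$ is finite.

Now let $j$ be heavy, and put $\Lambda=\min(\Lambda_j,\xi/p)$. Consider a circle about $a_j$ with radius strictly between $|a_j|e^{-\Lambda}$ and $|a_j|$. It meets $\Omega_t$, because this connected set contains the origin and a point inside the circle. By (6), the circle also contains a point where $U\ge w_je^{-\xi}>e^\xi t$. Applying (9) with $s_0=t$ and $s_1=e^\xi t$ gives $\Lambda\le4\pi^2\lambda^*/\xi$. Hence
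$$\min(1,p\Lambda_j)\le p\Lambda/\xi\le4\pi^2pT\lambda^* .$$
Since $p^2K/\eta\le8T^{-3}$, summing (11) over the heavy indices yields
$$\lambda\le2\eta v+V+CT^{-2}(1+\lambda^*).$$
Taking the supremum gives $\lambda^*\le10T$. The last term is therefore at most $C/T\le\xi$, which proves (10).

**Step 4: Conclusion.** Let $t_1=\frac12e^{-30\sqrt T}$. By (10) we have $\lambda\le V+3$, so Cauchy–Schwarz gives
$$\int_{t_1}^{1/2}\frac{dt}{t\lambda(t)}\ge\frac{900\,T}{9T+90\sqrt T}>4\pi^2 .$$
Every circle $|z|=r>1$ meets $\{U\ge\frac12\}$, by the maximum principle and $U(1)\ge\frac12$. If $\Omega_{t_1}$ contained a point of modulus at least $e$, we would contradict (9) with $a=0$, $r_0=1$ and $\Lambda=1$. Hence $v(t_1)\le e^2/t_1$, and
$$\log v(t_1)\le31\sqrt T.$$

Let $t_0=\sup\{t<t_1:v(t)\ge\xi/\eta\}$, which is positive by Step 1. Monotonicity of the area gives $v(t_0)\ge\xi/\eta$, so $t_0<t_1$. On $(t_0,t_1)$, (10) gives $\lambda\le V+3\xi$. For $c=(1+\xi)/8$ and small $\xi$,
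$$(1-cV)(V+3\xi)\le\frac{(1+3c\xi)^2}{4c}\le2 .$$
Thus $2/\lambda-1\ge-cV$ on this interval. By (8) and (10),
$$31\sqrt T\ge\log\frac\xi\eta-c(1+3\xi)pK=T-\frac92\log T-\frac{(1+\xi)(1+3\xi)}8\,pK .$$
It follows that $pK\ge8T-C\sqrt T$. $\square$

### 3.5. Proof of Theorem 1.1: From Metric Spaces to the Grassmannian

Fix $p\le q_K$. By (2) and Lemma 3.1, $\mathcal E_p$ differs by a constant from $f_p$ in the metric $\rho_p^{1/p}$. Propositions 2.1 and 2.2 show that there is no phantom.

For the upper bound, let $L_0=\operatorname{span}(e_1,\dots,e_d)$. For $1\le i\le K$, obtain $L_i^*$ from $L_0$ by replacing $e_i$ with $e_{d+i}$, and give these subspaces equal weights. For $i\ne j$,
$$\rho_p(L_j^*,L_0)=\mathbb E|y_1|^p=m_p\,\mathbb E(y_1^2+y_2^2)^{p/2}=m_p\,\rho_p(L_j^*,L_i^*).$$
So $L_0$ is a phantom exactly when $m_p<(K-1)/K$. At $p=q_{K-1}$ we have $2-2^{-p}=K/(K-1)$, and Lemma 3.4(iii) gives this inequality. Since $m_p$ is continuous and decreasing, it also holds for all larger $p$ and for slightly smaller $p$. $\square$

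### 3.6. Proofs of Theorems 1.2 and 1.3: Reduction to Linear Spaces

Theorem 1.2 follows from Lemma 3.3 and Theorem 2.1.

For Theorem 1.3, first note that $p_K(D,d)\le1$ in all cases. Indeed, for $p>1$, Lemma 3.2 applies to two matrices $A$ and $-A$ with equal weights.

*Part (a).* On $\mathbb R$ with $p\le1$, the function $f_p$ is concave between consecutive data points and increases away from their convex hull. It is therefore minimized at a data point. Now apply Lemma 3.3.

*Part (b).* Let $p=c\log K/K$ with $c>0$ fixed. By Theorem 2.2, the least number of planar points with a $p$-phantom is $(8/c+o(1))K$. For large $K$, phantoms of at most $K$ points thus exist if $c>8$ and do not exist if $c<8$. Proposition 2.2 and Lemma 3.3 complete the proof.

*Part (c).* The lower bound follows from $q_K\ge1/(K\log2)$. For the upper bound we may assume $p:=6/(K-1)\le1$.

Since $D\ge4$, a $(D-d)\times d$ matrix has a block of size $3\times1$, $1\times3$ or $2\times2$. Let $\mathcal M$ be the set of matrices $uv^T$ supported on that block, with $u,v$ unit vectors. Draw $A=uv^T$ with $u,v$ independent and uniform. For fixed $B\in\mathcal M$, the variable $Z=\langle A,B\rangle_F$ is symmetric. Its $2k$-th moment is $\frac1{2k+1}$ in the first two cases, and $\binom{2k}k^216^{-k}\le\frac1{2k+1}$ in the third. Hence
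$$\mathbb E\log\|A-B\|_F=\tfrac12\mathbb E\log(2-2Z)\ge\tfrac12\Big(\log2-\sum_{k\ge1}\frac1{2k(2k+1)}\Big)=\log2-\tfrac12>\tfrac16 .$$

Choose Fekete points $A_1,\dots,A_K\in\mathcal M$, that is, maximizers of $\prod_{i<j}\|A_i-A_j\|_F$. Replacing $A_i$ by the random $A$ cannot increase this product. Thus $\sum_{j\ne i}\log\|A_i-A_j\|_F>(K-1)/6$ for each $i$, and
$$\sum_{j\ne i}\|A_i-A_j\|_F^p>K-1+\frac{p(K-1)}6=K .$$
By (3), Lemma 3.2 applies with equal weights. $\square$

### 3.7. Proof of Theorem 1.4: From Expectations to Samples

For $S\subsetneq\{1,\dots,K\}$, let $\chi_S$ be the indicator of the complement of $\bigcup_{j\in S}L_j^*$. Then $\chi_S\mu=\mu-\sum_{j\in S}\alpha_j\mu_j$.

The metric $\rho_p^{1/p}$ satisfies the hypothesis of Proposition 2.2, by Proposition 2.1 or Lemma 3.3. Together with Lemma 3.1, this shows that for every $L$ there is $i\notin S$ with
$$\mathbb E_\mu\,\chi_S(x)\big(\operatorname{dist}(x,L)^p-\operatorname{dist}(x,L_i^*)^p\big)\ge2\tau\|P_L-P_{L_i^*}\|_F^p.\tag{12}$$
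If $L\ne L_i^*$, the integrand divided by $\|P_L-P_{L_i^*}\|_F^p$ has the form
$$g_{R,H}(x)=\chi_S(x)\big(\|RQ_{L_i^*}x+Hx\|^p-\|RQ_{L_i^*}x\|^p\big),$$
where $R\ge0$, $\|H\|_F=1$ and $\operatorname{rank}H\le2d$. We show that the sample mean of every such function is within $\tau$ of its expectation.

Fix $S$, $i$ and $H$. By Lemma 3.4(iv) and the Jordan decomposition,
$$g_{R,H}=g_{0,H}+g_R^+-g_R^-,$$
where $g_R^\pm(x)\in[0,6]$ are continuous and nondecreasing in $R$. For each sign, partition $[0,\infty]$ into at most $C/\tau$ intervals on which $\mathbb Eg_R^\pm$ increases by at most $\tau/12$. Apply Hoeffding's inequality with deviation $\tau/12$ at the endpoints and to $g_{0,H}$. By monotonicity, the deviation of $g_{R,H}$ is at most $\tau/2$ for all $R$, except with probability $(C/\tau)e^{-N\tau^2/C}$.

On the sphere, $|g_{R,H}-g_{R,H'}|\le\|H-H'\|_F^p$. By [2, Lemma 3.1], the $D\times D$ matrices of unit Frobenius norm and rank at most $r$ have an $h$-net of size at most $(9/h)^{(2D+1)r}$. Take $h=(\tau/4)^{1/p}$, and use a union bound over the net, $i$ and $S$. With the stated probability, all deviations are at most $\tau$.

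Let $\mathcal X_S=\{x\in\mathcal X:\chi_S(x)=1\}$. On this event, (12) shows that for every $S$ and $L$ there is $i\notin S$ with
$$e_{\ell_p}(\mathcal X_S,L)-e_{\ell_p}(\mathcal X_S,L_i^*)\ge N\tau\|P_L-P_{L_i^*}\|_F^p.\tag{13}$$
This proves (a). In (b), moving the data changes every energy by at most $N\epsilon^p$. For a minimizer $L$ of the moved data, the left side of (13) with $S=\emptyset$ is therefore at most $2N\epsilon^p$, which gives the bound.

For the converse, let $L_0$ be a phantom and put $\zeta=\min_i\mathcal E_p(L_i^*)-\mathcal E_p(L_0)$. By Hoeffding's inequality, $e_{\ell_p}(\mathcal X,L_i^*)\ge e_{\ell_p}(\mathcal X,L_0)+N\zeta/2$ for all $i$, with probability at least $1-Ke^{-N\zeta^2/8}$. The functions $L\mapsto\operatorname{dist}(x,L)^p$, $x\in\mathbb S^{D-1}$, are equicontinuous. So on this event a fixed neighborhood of each $L_i^*$ contains no minimizer. $\square$

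## 4. Discussion

### 4.1. Beyond Spherically Uniform Distributions

Theorems 1.1–1.3 remain valid when each component is spherically symmetric within its subspace, with its own radial law having a finite nonzero $p$th moment. Such a law only multiplies a weight in (2), and the weights are arbitrary.

### 4.2. The Remaining Gaps

We have not found the exact position of the high-dimensional exponent in $[q_K,q_{K-1})$. For fixed $D\ge4$ we have the order of $p_K(D,d)$, but not the leading constant.

### 4.3. Non-convexity

Our results concern global minimizers and give no efficient method for finding them. For $p<1$, every subspace spanned by data points is a local minimizer [11]. Removing phantoms therefore comes with many local minima.

## Appendix A. Supplementary Details

### A.1. Proof of Lemma 3.1

Kovalev [7, Theorem 5.1] proved that for $D\ge2$ and every $p>0$,
$$\|A\|_{H^p}=\Big(\int\|Ax\|^p\,d\mu_0(x)\Big)^{1/p}$$
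is an orthogonally invariant norm on $\mathbb R^{D\times D}$. Such a norm does not increase when its argument is multiplied on either side by a contraction.

Under $\mu_0$, the direction of $P_Lx$ is uniform in $L$ and independent of its length. Hence $\rho_p(L,L')^{1/p}=c\|Q_{L'}P_L\|_{H^p}$ with $c=c(D,d,p)$. The triangle inequality follows from
$$Q_{L''}P_L=Q_{L''}(Q_{L'}P_L)+(Q_{L''}P_{L'})P_L .$$

In terms of the principal angles, $\rho_p(L,L')=\mathbb E(\sum_ky_k^2\sin^2\theta_k)^{p/2}$. This gives symmetry and positivity. Since $\|P_L-P_{L'}\|_F^2=2\sum_k\sin^2\theta_k$, concavity as in (3) gives, for $p\le1$,
$$\rho_p(L,L')\ge2^{-p/2}\|P_L-P_{L'}\|_F^p\,\mathbb E|y_1|^p.$$
The variable $Y=\sqrt d\,|y_1|$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3$. By Hölder's inequality, $\mathbb EY^p\ge3^{-(2-p)/2}\ge\frac13$. The bound follows because $3\sqrt2<5$. $\square$

### A.2. Proofs of Lemmata 3.2 and 3.3

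Let $L(A)=\{(u,Au):u\in\mathbb R^d\}$. The distance from $(u,hAu)$ to $L(hB)$ is $h\|(I+h^2BB^T)^{-1/2}(A-B)u\|$. Taking $u=(I+h^2A^TA)^{-1/2}y$ gives
$$\rho_p(L(hA),L(hB))=h^p\big(\nu_p(A-B)+o(1)\big)\qquad(h\downarrow0).$$
So for small $h$, $L(0)$ is a phantom for the subspaces $L(hA_j)$. This proves Lemma 3.2.

For lines and hyperplanes, $\rho_p^{1/p}$ is a multiple of the sine of the angle between the lines or between the normals. It therefore suffices to prove Lemma 3.3 for $d=1$. Lemma 3.2 gives $p_K(D,1)\le p_K(\mathbb R^{D-1})$.

Conversely, let $L_0$ be a phantom line. After moving it slightly, we may assume it is orthogonal to no $L_j^*$. Choose orthonormal coordinates with $L_0=\operatorname{span}(0,1)$ and $L_j^*=\operatorname{span}(a_j,1)$, where $a_j\in\mathbb R^{D-1}$. Then
$$\sin\angle(L_j^*,L_0)=\frac{\|a_j\|}{\sqrt{1+\|a_j\|^2}},\qquad\sin\angle(L_j^*,L_i^*)\le\frac{\|a_j-a_i\|}{\sqrt{1+\|a_j\|^2}} .$$
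Thus the origin is a $p$-phantom for the points $a_j$ with weights $\alpha_j(1+\|a_j\|^2)^{-p/2}$. $\square$

### A.3. Proof of Lemma 3.4

(i) With $u=1/(1+t)$, the derivative of $\log((1+t)^q-1)$ with respect to $\log t$ is $q(1-u)/(1-u^q)$. By concavity of $u^q$, this is nonincreasing in $t$. So the function is concave in $\log t$ and lies below its tangent at $t=1$.

(ii) This inequality is known (see [6]), and we include a short proof. By symmetry let $u\ge1$, and put $w=u^{-2}$. The derivative of $(u+u^{-1})^\beta-u^\beta-u^{-\beta}$ is
$$\beta u^{\beta-1}\big[(1+w)^{\beta-1}(1-w)+w^\beta-1\big].$$
The bracket is convex in $\beta$ and vanishes at $\beta=1$ and $\beta=2$, so it is nonpositive. The maximum is therefore at $u=1$.

(iii) We have $m_p=2^{-p}\Gamma(1+p)/\Gamma(1+p/2)^2$. Euler's product gives
$$\frac{2^{-p}}{m_p}=\prod_{k\ge1}\Big(1-\frac{p^2}{(2k+p)^2}\Big)\ge1-p^2\Big(\frac1{(2+p)^2}+\frac1{6+2p}\Big),$$
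where we bounded $\sum_{k\ge2}(2k+p)^{-2}$ by $\int_{3/2}^\infty(2x+p)^{-2}dx$, using convexity.

The function $2^p\big((2+p)^{-2}+(6+2p)^{-1}\big)$ is a sum of log-convex functions, hence convex. Its values at $0$ and $1$ are $5/12$ and $17/36$, both less than $\log^22$. Also $1-2^{-p}=2^{1-p/2}\sinh(\frac p2\log2)\ge2^{-p/2}p\log2$. Therefore
$$\frac{2^{-p}}{m_p}>1-(1-2^{-p})^2=2^{-p}(2-2^{-p}).$$

(iv) The claim is trivial if $a$ or $b$ is zero. Otherwise, by scaling, let $\|a\|=\|b\|=1$, and put $c=\langle a,b\rangle$. On $[0,1]$, the function $\|Ra+b\|$ is convex, starts at $1$ and is at most $2$. So its $p$th power has variation at most $3$, while $R^p$ has variation $1$. On $[1,\infty)$ the function in the lemma equals
$$\big[((R+c)^2+1-c^2)^{p/2}-(R+c)^p\big]+\big[(R+c)^p-R^p\big].$$
By concavity, each bracket is monotone, has constant sign, and is at most $1$ in absolute value. The total variation is thus at most $6$. $\square$
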